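# Sum-of-squares multipliers characterize optimality for the Celis-Dennis-Tapia problem

Claude

*Autonomous unpublished manuscript*

**Abstract**

The Celis-Dennis-Tapia (CDT) problem asks for the minimum of a quadratic function over two ellipsoids, here assumed to have a common interior point. The copositivity conditions of Bomze and Overton leave a gap between necessity and sufficiency. We close it by allowing the multipliers of the two constraints, and of their product, to be sums of squares. In every dimension, a feasible point is a local minimizer if and only if the increment of such a Lagrangian is a sum of squares of analytic functions near that point. The same holds for global minimizers with smooth functions on the whole space, and with polynomials if the global minimizers are finite in number. In the latter case the corresponding semidefinite hierarchy terminates, without linear independence, strict complementarity or second-order sufficiency. At degenerate points we also obtain an exact matrix test for local optimality. The polynomial statement can fail for infinite solution sets, and the local statement fails for three ellipsoids.

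**Key words:** Non-convex optimization, local and global optimality conditions, sums of squares, finite convergence, trust region problem

## 1 Introduction

We consider the *Celis-Dennis-Tapia (CDT) problem* [CDT85] in the form

$$z^*=\min\{f(x): g_1(x)\ge0,\ g_2(x)\ge0\},\tag{1}$$

where

$$f(x)=\tfrac12x^\top Qx+q^\top x,\qquad g_1(x)=1-\|x\|^2,\qquad g_2(x)=1-\|A^\top x-a\|^2 .$$

Here $Q$ is any symmetric $n\times n$ matrix and $A$ has full row rank $n$. Slater's condition is assumed throughout: both constraints hold strictly at some point. The problem is polynomially solvable to any prescribed accuracy [Bie16, CL17, SNTI16], and the instances without a Lagrangian duality gap are known [AZ09]. For stronger relaxations see [BJL18, BA26]. Our subject is optimality conditions that remain exact when there is a duality gap.

Bomze and Overton [BO15] showed that a Karush-Kuhn-Tucker (KKT) point is globally optimal if the Hessian of the Lagrangian is copositive on the linearized tangent cone. This condition is also necessary, for a suitable multiplier pair, where the ellipsoids are tangent, but not in general. Their main local result [BO15, Thm. 2.6] says that strict copositivity on the reduced cone, for some multiplier pair, is sufficient for local optimality, while copositivity is necessary.

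The gap between these two local conditions has since been closed for the trust region problem [WX20]. It has also been closed for strict local non-global minimizers of problems with one general quadratic constraint [AZY24] and of homogeneous problems with two constraints [SLX21]. In each case the second-order sufficient condition turns out to be necessary at such minimizers. For (1) it is not necessary; see [SLX21] and Example 4.1.

We therefore enlarge the class of multipliers. A *certificate* for a feasible point $\bar x$ is an identity

$$f-f(\bar x)=\sigma_0+\sigma_1g_1+\sigma_2g_2+\sigma_3g_1g_2\tag{2}$$

in which each $\sigma_i$ is a finite sum of squares (sos). The certificate is *analytic*, *smooth* or *polynomial* if the functions being squared are, respectively, real analytic near $\bar x$, $C^\infty$ on $\mathbb R^n$, or polynomials. The classical condition that the Lagrangian be convex is the case where $\sigma_1,\sigma_2$ are constant and $\sigma_3=0$.

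We prove that local optimality is equivalent to the existence of an analytic certificate (Theorem 2.3). Global optimality is equivalent to the existence of a smooth certificate, and of a polynomial one if (1) has finitely many global solutions (Theorem 2.4). Where the ellipsoids are tangent, local optimality reduces to an explicit matrix condition (Theorem 2.2).

The closest results on certificates are those of Marshall [Mar06] and Nie [Nie14], which build on Scheiderer's local-global principle [Sch03]. They apply to general polynomial problems, but require linear independence of the binding gradients, strict complementarity and second-order sufficiency at every global minimizer. These hypotheses force the solution set to be finite. We show that for (1) finiteness alone is enough. For $n=2$ and transversal constraints, certificates also follow from general results in dimension two [Sch06, CKM10], which have no counterpart for $n\ge3$.

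We abbreviate positive semidefinite to psd. A symmetric matrix $F$ is identified with its quadratic form $F(\xi)$ and its bilinear form $F(\xi,\eta)$. The Hessian of the Lagrangian $f-\frac12(ug_1+vg_2)$ is

$$H(u,v)=Q+uI+vAA^\top .$$

As in [BO15], a feasible point $\bar x$ is *degenerate* if both constraints are binding and their gradients are linearly dependent. By Slater's condition we then have $\nabla g_2(\bar x)=\alpha\nabla g_1(\bar x)$ with $\alpha>0$. At every other feasible point the binding gradients are linearly independent.

## 2 Optimality Conditions

### 2.1 Quadratic forms depending on a parameter

We use three classical results.

*Finsler's lemma* (see [PT07]). If $F(\xi)>0$ whenever $\xi\ne0$ and $G(\xi)=0$, then $F+\mu G$ is positive definite for some $\mu\in\mathbb R$. If $G$ takes both signs and $F\ge0$ wherever $G=0$, then $F+\mu G$ is psd for some $\mu$.

*Yuan's lemma* [Yua90]. If $\max\{F,G\}\ge0$ on a vector space, then some convex combination of $F$ and $G$ is psd.

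*Rellich's theorem* [Rel37, AKML98]. A real symmetric matrix depending analytically on a real parameter $\tau$ has an analytic orthonormal basis of eigenvectors. If a monic polynomial has coefficients analytic in $\tau$ and only real roots for all $\tau$ near $0$, then its roots can be chosen analytic in $\tau$.

Unless stated otherwise, "sos" refers to germs of analytic functions at a base point of a manifold. We need two elementary facts.

* **(S1)** If $h$ is a vector of germs and $C$ is a symmetric matrix of germs that is positive definite at the base point, then $h^\top Ch$ is sos. This follows by Cholesky factorization.
* **(S2)** A nonnegative germ that vanishes at the base point, and whose Hessian has nullity at most one, is sos. Indeed, the Morse lemma with parameters writes it as $\sum y_i^2+\varphi(t)$, and a nonnegative germ $\varphi$ in one variable is a square.

Let $\mathbb K$ be the field of convergent real Laurent series in $\tau$ with finite principal part. A nonzero element has a constant sign for small $\tau>0$ ("on the right") and for small $\tau<0$ ("on the left"). It is a square times one of $\pm1,\pm\tau$. By diagonalization, a quadratic form over $\mathbb K$ has constant inertia on each side. If it is psd on both sides, it is a sum of squares of linear forms over $\mathbb K$.

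A *Lorentz form* is a nondegenerate form $G$ with exactly one negative eigenvalue, on a space of dimension at least two. It satisfies

$$v\ne0,\quad G(v)\le0,\quad G(v,w)=0,\quad w\notin\mathbb Rv\quad\Longrightarrow\quad G(w)>0.\tag{3}$$

Below, $F_\tau$ denotes a quadratic form on a real vector space $V$ with coefficients analytic in $\tau$ near $0$.

**Lemma 2.1** *Let $V=V_a\oplus V_b$ be orthogonal for both $G$ and $F_0$. Suppose that $G$ is a Lorentz form on $V_a$, that $G^{-1}F_0$ is nilpotent on $V_a$, and that $F_0$ is nondegenerate on $V_b$.*

*(a) There is an analytic family of linear maps $U_\tau$ with $U_0=I$ such that, for $\xi=\xi_a+\xi_b$,*

$$G(U_\tau\xi)=G(\xi_a)+G^b_\tau(\xi_b),\qquad F_\tau(U_\tau\xi)=F^a_\tau(\xi_a)+F^b_\tau(\xi_b).$$

*(b) Let $e\in V_a\setminus\{0\}$ satisfy $G(e)=0$ and $F_0(e,\cdot)=0$. Suppose that $F^a$ is sos on $\{(\xi_a,\tau):G(\xi_a)=0\}$ at $(e,0)$. Then near $(e,0)$, wherever $G(U_\tau\xi)=0$,*

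$$F_\tau(U_\tau\xi)=\sigma(\xi_a,\tau)+\Psi(\xi_b).\tag{4}$$

*Here $\sigma$ is sos, and $\Psi$ is a form on $V_b$ with coefficients analytic in $(\xi_a,\tau)$ which equals $F_0|_{V_b}$ at $(e,0)$.*

**Proof.** (a) Fix a small $\mu\ne0$. Then $C_\tau=F_\tau+\mu G$ is invertible for small $\tau$. The operator $C_\tau^{-1}F_\tau$ is self-adjoint for $C_\tau$. At $\tau=0$ it is nilpotent on $V_a$ and invertible on $V_b$. Its spectral projection $\Pi_\tau$ for the eigenvalues near $0$ is therefore real and analytic. The range and kernel of $\Pi_\tau$ are invariant and $C_\tau$-orthogonal, hence orthogonal for $F_\tau$ and for $G$. Take $U_\tau=\Pi_\tau\Pi_0+(I-\Pi_\tau)(I-\Pi_0)$, and correct it on $V_a$ by the Gram-Schmidt process so that $G\circ U_\tau=G$ there.

(b) By hypothesis $F^a=\sigma+hG$ on $V_a\times\mathbb R$ near $(e,0)$, with $\sigma$ sos and $h$ analytic. At $(e,0)$ the function $\sigma$ vanishes, so its gradient does too. Differentiating in $\xi_a$ gives $h(e,0)=0$. Now substitute $G(\xi_a)=-G^b_\tau(\xi_b)$ and put $\Psi=F^b-hG^b$. □

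### 2.2 One-parameter families of trust region problems

In this subsection $G$ is a Lorentz form on $V$, the vector $e\neq0$ satisfies $G(e)=0$, and

$$X=\{(\xi,\tau):G(\xi)=0\}.$$

A quadratic form on the cone $G=0$ is the homogeneous version of a quadratic function on a sphere. So $F_\tau$ describes a family of trust region problems. The difficulty is that their optimal multiplier need not be analytic in $\tau$: it may behave like $|\tau|$.

**Lemma 2.2** *If $F_\tau\ge0$ on the whole cone $G=0$ for all small $\tau$, then $F$ is sos on $X$ at $(e,0)$.*

**Proof.** By Finsler's lemma, the $\mu$ for which $F_\tau+\mu G$ is psd form a nonempty compact interval. Let $\mu(\tau)$ be its right endpoint. The kernel of $F_\tau+\mu(\tau)G$ contains some $v\ne0$ with $G(v)\le0$, since otherwise $\mu(\tau)$ could be increased.

All roots of $\det(F_\tau+\mu G)$ are real. Indeed, suppose $(F_\tau+\mu G)w=0$ with $\mu$ nonreal. Then $w^*Gw=w^*F_\tau w=0$, so the psd matrix $F_\tau+\mu(\tau)G$ annihilates $w$. Hence $Gw=0$ and $w=0$.

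By Rellich's theorem the roots are analytic. Their order, and the inertia of $F_\tau+\mu G$ at each root, are constant on each side. So there are analytic roots $\mu_+,\mu_-$ with $\mu(\tau)=\mu_+(\tau)$ on the right and $\mu(\tau)=\mu_-(\tau)$ on the left.

It suffices to show that $\tau^{2k}F$ is sos on $X$ for some $k$. For if $\tau^{2k}F=\sum h_i^2$ with $k\geq1$, each $h_i$ vanishes on $\tau=0$, and $\tau^2$ can be cancelled. We may thus use coefficients in $\mathbb K$. If $\mu_+=\mu_-$, then $F+\mu_+G$ is psd on both sides and we are done. Assume that $\Delta=\mu_+-\mu_-\ne0$.

*A normal form.* The kernels $V_\pm$ of $F+\mu_\pm G$ over $\mathbb K$ are $G$-orthogonal and meet only in $0$. On the right, $V_+$ contains a nonzero vector with $G\le0$, so $G$ is positive definite on $V_-$ by (3). On the left the roles are exchanged. Diagonalizing $G$ on $V_\pm$, we find $v_0\in V_+$ and $v_1\in V_-$ with $G(v_0)=-\tau$ and $G(v_1)=\tau$.

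On the orthogonal complement of $v_0,v_1$, the form $G$ is positive definite on both sides. It therefore has an orthonormal basis over $\mathbb K$, which by Rellich's theorem may be chosen to diagonalize $F$. In the resulting coordinates,

$$G=-\tau y_0^2+\tau y_1^2+\sum_{j\ge2}y_j^2,$$

and the forms $F+\mu_\pm G$ become

$$\Phi_+=\Delta\Big(\tau y_1^2+\sum_{j\ge2}c_jy_j^2\Big),\qquad \Phi_-=\Delta\Big(\tau y_0^2-\sum_{j\ge2}(1-c_j)y_j^2\Big)\tag{5}$$

with $c_j\in\mathbb K$. Since $\Phi_+$ is psd on the right and $\Phi_-$ on the left, $\Delta$ has the sign of $\tau$. Moreover $c_j\ge0$ on the right and $c_j\le1$ on the left.

If $c_j<0$ on the left, then $\Delta c_j$ is a square, and we replace $c_j$ by $0$. Otherwise, if $c_j>1$ on the right, then $\Delta(c_j-1)$ is a square, and we replace $c_j$ by $1$. Each replacement subtracts a square from $F$. So we may assume that $0\le c_j\le1$ on both sides.

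*An identity.* Choose a real vector $\omega$ with $G(\omega)=0$ and $G(\omega,e)\ne0$. Since $\Phi_+-\Phi_-=\Delta G$, we may put $\theta=\Phi_+(\omega)=\Phi_-(\omega)$, and $\theta\ge0$ on both sides. If $\theta=0$, semidefiniteness gives $\Phi_+\omega=\Phi_-\omega=0$ and hence $G\omega=0$, which is impossible. Thus $\theta$ is a nonzero square. Define

$$l_\pm=\Phi_\pm(\omega,\cdot),\qquad R_\pm=\theta\Phi_\pm-l_\pm^2 .$$

On the right, $R_+$ is psd by the Cauchy-Schwarz inequality. On the left, (5) shows that $\Phi_+$ has exactly one positive eigenvalue. It is then nonpositive on the $\Phi_+$-orthogonal complement of $\omega$, so $-R_+$ is psd. Hence $\tau R_+$ is sos over $\mathbb K$. Likewise $-\tau R_-$ is sos, and therefore so is $-R_+R_-$.

On the cone we have $F=\Phi_+=\Phi_-$, and expansion gives

$$\theta\,(l_+-l_-)^2F=(\theta F-l_+l_-)^2-R_+R_- .$$

The right side is sos. Finally, $l_+-l_-=\Delta\,G(\omega,\cdot)$, and $G(\omega,\cdot)$ does not vanish at $e$. Dividing by $\theta(l_+-l_-)^2$ completes the proof. □

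Local nonnegativity is in fact enough.

**Lemma 2.3** *If $F\ge0$ on $X$ near $(e,0)$, then $F$ is sos on $X$ at $(e,0)$.*

**Proof.** We use induction on $\dim V$. By homogeneity it suffices to treat a slice $X\cap\{l=1\}$, where $l$ is linear and $l(e)=1$. For $\dim V=2$ the slice is a curve and the claim is clear.

Let $\dim V\ge3$, and assume that $F$ is not a multiple of $G$. Write $F=\varphi(\tau)G+\tau^j\tilde F$ with $\tilde F_0\notin\mathbb RG$. As $G$ is irreducible, $\tilde F_0$ does not vanish identically on the cone near $e$. So $j$ is even, and we may replace $F$ by $\tilde F$.

If $F_0(e)>0$, then $F$ is a square. Otherwise $e$ is a local minimizer of $F_0$ on the cone. After adding a multiple of $G$ we have $F_0(e,\cdot)=0$, and $F_0$ is psd on $e^\perp=\{\xi:G(e,\xi)=0\}$. If $F_0>0$ on $e^\perp\setminus\mathbb Re$, then (S2) applies on the slice.

So let $z\in e^\perp\setminus\mathbb Re$ satisfy $F_0(z)=0$. We claim that $F_0$ is psd; this is essentially the theorem of [WX20]. Suppose $F_0(d)<0$, so that $G(e,d)\ne0$, and choose the sign of $d$ with $F_0(z,d)\le0$. For small $\varepsilon>0$ put

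$$y=z+\varepsilon d,\qquad \lambda=-2\varepsilon G(e,d)/G(y).$$

Since $G(z)>0$ by (3), $\lambda$ is nonzero and tends to $0$ with $\varepsilon$. But $G(e+\lambda y)=0$ and $F_0(e+\lambda y)=\lambda^2F_0(y)<0$, a contradiction.

Put $V_a=\ker F_0$, a proper subspace of $V$. If $V_a\subset e^\perp$, then by (3) the form $F_0$ is positive on the cone outside $\mathbb Re$. Compactness and the local hypothesis show that $F_\tau\ge0$ on the whole cone for small $\tau$, and Lemma 2.2 applies.

Otherwise $G$ is a Lorentz form on $V_a$, and $F_0$ is positive definite on its $G$-orthogonal complement $V_b$. Apply Lemma 2.1. Setting $\xi_b=0$ shows that $F^a$ is nonnegative on the cone in $V_a$ near $(e,0)$, so it is sos there by induction. Now (4) and (S1) finish the proof. □

### 2.3 Transversal intersections of two quadrics

We now treat two constraints by letting the multiplier of one of them play the role of $\tau$. This multiplier is then chosen as a function of $x$ so as to remove the one remaining negative square.

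**Theorem 2.1** *Let $p_1,p_2$ be quadratic polynomials on $\mathbb R^N$ that vanish at $0$ and have linearly independent gradients there. Suppose that some linear combination of them has a definite Hessian, and put $Y=\{p_1=p_2=0\}$. Then every quadratic polynomial that is nonnegative on $Y$ near $0$ is sos on $Y$ at $0$.*

**Proof.** We may assume that the polynomial vanishes at $0$. After subtracting a combination of $p_1,p_2$, it is a quadratic form $H$ which is psd on the tangent space $T$ of $Y$. We may also assume that $H$ is not psd. Write each nonzero combination of $p_1,p_2$ as $P-\rho$, with $P$ a quadratic form and $\rho\neq0$ a linear form vanishing on $T$.

*Step 1: there is a combination such that $H$ is not psd on $\ker\rho$, and $P$ is positive definite on the kernel $K$ of $H|_{\ker\rho}$.*

This is clear unless $H$ is psd on $\ker\rho$ for every combination with $P$ positive definite. Assume that this is so. Then $H$ has exactly one negative eigenvalue. Also $\ker H\subset\ker\rho$ for all these $\rho$, since otherwise $H$ would be psd. These $\rho$ form an open set, so $\ker H\subset T$.

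Choose $d$ with $H(d)<0$ and a combination with $\rho(d)=0$. Applying (3) to $H$ on $\mathbb R^N/\ker H$ gives $K=\ker H$. Suppose that $P(z)=0$ for some nonzero $z\in K$. Take a combination $P'-\rho'$ with $P'$ positive definite, so that $\rho'(d)\ne0$. The equations

$$\rho(y)=P(z+ty),\qquad \rho'(y)=P'(z+ty)$$

are solved at $t=0$ by $y=(P'(z)/\rho'(d))\,d$. The implicit function theorem extends this to a solution $y(t)$. Then $tz+t^2y(t)\in Y$, and the value of $H$ there is $t^4H(y(t))<0$ for small $t\ne0$. This is a contradiction. So $P$ is definite on $K$, and we change the sign of the combination if necessary.

*Step 2: splitting.* Fix $P-\rho$ as in Step 1, and an independent combination $P_2-\rho_2$. On $V=\mathbb R\times\mathbb R^N$, with coordinates $(x_0,x)$, put

$$G=P(x)-x_0\rho(x),\qquad E=P_2(x)-x_0\rho_2(x),\qquad F_\tau=H(x)+\tau E,\qquad e=(1,0).$$

Let $W$ be the $P$-orthogonal complement of $K$ in $\ker\rho$. Then $H|_W$ is nondegenerate. It has exactly one negative eigenvalue, because $T$ is a hyperplane in $\ker\rho$. The $H$-orthogonal complement of $W$ in $\mathbb R^N$ is $K\oplus\mathbb Rp$ for some $p$ with $\rho(p)=1$. Identifying $x$ with $(0,x)$, set

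$$V_a=\mathbb Re\oplus K\oplus\mathbb Rp,\qquad V_b=\{(2P(w,p),w):w\in W\}.$$

Direct substitution shows that these complementary subspaces are orthogonal for $G$ and $F_0$.

Within $V_a$ we have $G(e,p)=-\frac12$ and $e^\perp=\mathbb Re\oplus K$, and $G$ is positive definite on $K$. So $G$ is a Lorentz form on $V_a$. Since $F_0(e,\cdot)=0$ and $F_0$ vanishes on $e^\perp$, the operator $G^{-1}F_0$ maps

$$V_a\to e^\perp\to\mathbb Re\to0 .$$

Thus Lemma 2.1(a) applies. Fix $w\in V_b$ with $F_0(w)<0$. Its $x$-component lies in $\ker\rho\setminus T$, so

$$E(e,w)\ne0.\tag{6}$$

*Step 3: $F^a_\tau(\xi_a)\ge0$ whenever $G(\xi_a)=0$ and $(\xi_a,\tau)$ is near $(e,0)$.*

Consider $\zeta=U_\tau(\xi_a+t^2\beta p+tw)$. We have

$$G(\zeta)=t^2\big[2\beta G(\xi_a,p)+t^2\beta^2G(p)+G^b_\tau(w)\big].$$

As $G(e,p)\ne0$, the bracket vanishes for an analytic function $\beta=\beta(\xi_a,\tau,t)$. By (6) we can then solve $E(\zeta)=0$ for $t=t(\xi_a,\tau)$ with $t(e,0)=0$. The resulting $\zeta$ is a multiple of $(1,x)$ with $x\in Y$ near $0$. Therefore

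$$0\le F_\tau(\zeta)=F^a_\tau(\xi_a)+t^2\big[2\beta F^a_\tau(\xi_a,p)+t^2\beta^2F^a_\tau(p)+F^b_\tau(w)\big].$$

The last bracket tends to $F_0(w)<0$ as $(\xi_a,\tau)\to(e,0)$, which proves the claim.

*Step 4: choice of the multiplier.* By Step 3 and Lemma 2.3, formula (4) holds. Put

$$\xi(x,\tau)=U_\tau^{-1}(1,x),\qquad \nu(x,\tau)=F_0\big(w,\xi_b(x,\tau)\big).$$

We have $\xi_b(0,0)=0$ and

$$F^b_\tau\big(\xi_b(0,\tau),w\big)=F_\tau(e,U_\tau w)=\tau E(e,U_\tau w).$$

Differentiating at $\tau=0$ gives $\partial_\tau\nu(0,0)=E(e,w)\ne0$. So there is an analytic $\tau(x)$ with $\tau(0)=0$ and $\nu(x,\tau(x))=0$.

For $x\in Y$ near $0$, formula (4) now reads

$$H(x)=F_{\tau(x)}(1,x)=\sigma+\Psi(\xi_b).$$

Here $\xi_b$ lies in the $F_0$-orthogonal complement of $w$ in $V_b$, where $F_0$ is positive definite. By (S1), $\Psi(\xi_b)$ is sos. □

### 2.4 The degenerate case

Let $\bar x$ be a degenerate KKT point, so that $\nabla f(\bar x)=-\gamma\bar x$ with $\gamma\ge0$. If $\gamma=0$, local optimality forces $Q\ge0$ on an open half-space of directions. It is then equivalent to $Q$ being psd, in which case $f-f(\bar x)$ is sos.

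Assume that $\gamma>0$, and put

$$T=\bar x^\perp,\qquad D=\alpha^{-1}AA^\top-I,\qquad H_t=Q+\gamma(I+tD).$$

The matrices $H_t=H((1-t)\gamma,t\gamma/\alpha)$, $0\le t\le1$, are the Hessians belonging to the multiplier pairs at $\bar x$. In this subsection we rescale $g_2$ by $1/\alpha$. With $d=x-\bar x$ and $\rho(d)=-2\bar x^\top d$, we then have $g_1=\rho-\|d\|^2$, $g_2=g_1-D(d)$ and

$$2\big(f-f(\bar x)\big)=\gamma(1-t)g_1+\gamma tg_2+H_t(d).\tag{7}$$

Conditions (i) and (ii) below are the sufficient conditions of [BO15]. Condition (iii) accounts for all remaining local minimizers.

**Theorem 2.2** *Let $\bar x$ be a degenerate KKT point with $\nabla f(\bar x)\ne0$. Then $\bar x$ is a local minimizer if and only if one of the following holds for some $t\in[0,1]$:*

*(i) $H_t$ is psd;*

*(ii) $H_t$ is positive definite on $T$;*

*(iii) $0<t<1$, and there is $z\in T$ with $H_tz=0$, $D(z)=0$ and $c:=Dz\ne0$, such that $H_t>0$ on $T\setminus\mathbb Rz$, $H_t$ is psd on $c^\perp$, and $D$ maps $K=\{k\in c^\perp:H_t(k)=0\}$ into $\mathbb Rc$.*

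*In each case $\bar x$ has an analytic certificate.*

**Proof.** *Necessity.* Let $N=\{d:H_0(d)<0,\ H_1(d)<0\}$. We first show that

$$\overline N\cap T\subset\{0\}.\tag{8}$$

Otherwise, as $N$ is an open symmetric cone, it contains unit vectors $d$ with $\rho(d)$ positive and arbitrarily small. For $\lambda=\rho(d)/\max\{1,1+D(d)\}$, the point $\bar x+\lambda d$ is feasible and one constraint is binding. By (7) with $t=0$ or $t=1$, its value is below $f(\bar x)$. This contradicts local optimality.

Suppose that (i) and (ii) fail for all $t$. By Yuan's lemma there is $d_0\in N$. The same lemma, applied on $T$ to $H_0-\varepsilon I$ and $H_1-\varepsilon I$, shows that

$$Z=\{z\in T\setminus\{0\}:H_0(z)\le0,\ H_1(z)\le0\}$$

is nonempty.

Let $z\in Z$. If $H_0(z)<0$, or $H_1(z)<0$, or $H_0(z,d_0)H_1(z,d_0)\ge0$, then one of $z\pm\varepsilon d_0$ lies in $N$ for all small $\varepsilon>0$, contrary to (8). If $H_0z$ and $H_1z$ were independent, a common descent direction would also contradict (8). So they are negative multiples of each other. Consequently every $z\in Z$ satisfies

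$$D(z)=0,\qquad D(z,d_0)\ne0,\qquad H_{t(z)}z=0\ \text{ for a unique }t(z)\in(0,1).\tag{9}$$

Fix $z\in Z$, and put $t=t(z)$, $H=H_t$ and $c=Dz$. Note that $H(d_0)<0$. On the quadric $D=0$ we have $H=H_0=H_1$, so by (8) $H\ge0$ there near $z$. Hence $H$ is psd on the tangent space $c^\perp$.

By (8) and Yuan's lemma, some $H_{t'}$ is psd on $T$. Since $H_{t'}(z)=0$, the vector $H_{t'}z=(t'-t)\gamma c$ is orthogonal to $T$. So $t'=t$ or $c^\perp=T$, and in both cases $H$ is psd on $T$. As $H$ is not psd, $\ker H\subset T\cap c^\perp$.

If $H(y)<0$ and $D(y)\ne0$, then $z-2(c^\top y/D(y))\,y$ lies on the quadric $D=0$ and has $H<0$. It therefore belongs to $N$. By (8) there is a constant $C$ with

$$|D(y)|\le C\,|c^\top y|\,\|y\|\quad\text{whenever }H(y)<0.\tag{10}$$

For $k\in K$, apply (10) to the appropriate one of $k\pm\varepsilon d_0$ and let $\varepsilon\to0$. This gives $D(k)=0$; compare [AZY24, Lemma 2.12]. In particular $\ker H\setminus\{0\}\subset Z$. By (9) the functional $D(\cdot,d_0)$ is injective on $\ker H$, so $\ker H=\mathbb Rz$.

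Since $H$ maps $K$ into $\mathbb Rc$, either $K=\mathbb Rz$, or $K=\operatorname{span}\{z,k\}$ with $Hk=c$. In the second case take any $y'\in c^\perp$ and put $y=k+\varepsilon y'-\varepsilon^2\beta c$. For fixed large $\beta$ and small $\varepsilon$,

$$H(y)=\varepsilon^2\big(H(y')-2\beta\|c\|^2\big)+O(\varepsilon^3)<0 .$$

Also $D(y)=2\varepsilon D(k,y')+O(\varepsilon^2)$ and $c^\top y=O(\varepsilon^2)$. So (10) gives $D(k,y')=0$. Thus $DK\subset\mathbb Rc$ in both cases.

Finally, suppose that $H(k')=0$ for some $k'\in T\setminus\mathbb Rz$. If $c^\top k'=0$, then $k'\in K$, and adding a multiple of $z$ makes $Dk'=0$. Then $k'\in Z$, contradicting (9). If $c^\top k'\ne0$, adding a multiple of $z$ makes $D(k')=0$, so again $k'\in Z$. Now

$$0=H_{t(k')}(k',z)=(t(k')-t)\,\gamma\,c^\top k'$$

gives $t(k')=t$. Hence $k'\in\ker H=\mathbb Rz$, a contradiction. This proves (iii).

*Sufficiency.* In case (i), formula (7) is a certificate. In case (ii) we may assume by continuity that $0<t<1$. Let $\mathfrak m$ be the ideal of germs vanishing at $\bar x$, and let $\mathfrak g=(g_1,g_2)$. By (7) it suffices to show that $H=H_t$ is sos modulo $\mathfrak m\mathfrak g$. Indeed, the coefficients of $g_1$ and $g_2$ then remain positive at $\bar x$, and so are squares. In case (ii), $H+\kappa g_1^2$ has a positive definite Hessian at $\bar x$ for large $\kappa$, and is sos.

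Consider case (iii) with $H$ not psd. Then $\ker H\subset T$, so $\ker H=\mathbb Rz$. Either $K=\mathbb Rz$, or $K=\operatorname{span}\{z,k\}$ with $Hk=c$. In the second case $\rho(k)\ne0$, and after adding a multiple of $z$ we have $Dk=0$.

Regard $c$ as a linear form. For a suitable $\kappa$, the form $H'=H+\kappa\rho c$ is psd with kernel $K$. In the first case this is Finsler's lemma on $\mathbb R^n/\mathbb Rz$. In the second, $\kappa=-2/\rho(k)$ gives $H'k=0$, while $H'=H$ on $T$.

Let $\mathfrak a$ be the ideal generated by the linear forms vanishing on $K$; it contains $c$. Choose a linear form $l$ with $l(z)=1$ and, in the second case, $l(k)=0$. The kernel of $D-2cl$ contains $K$, and $D=g_1-g_2$. Hence $cl\in\mathfrak a^2+\mathfrak g$.

Comparing linear parts gives $\mathfrak m=\mathfrak a+(l,g_1)$. So $c\,\mathfrak m\subset\mathfrak a^2+\mathfrak g$, and

$$\rho c=cg_1+c\|d\|^2\in\mathfrak m\mathfrak a^2+\mathfrak m\mathfrak g .$$

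Modulo $\mathfrak m\mathfrak g$, the form $H$ is thus $H'$ plus an element of $\mathfrak m\mathfrak a^2$. This is sos by (S1). □

### 2.5 Local optimality conditions

**Theorem 2.3** *A feasible point $\bar x$ is a local minimizer of (1) if and only if it has an analytic certificate. At a local minimizer, one can take $\sigma_3=0$ if and only if $\nabla f(\bar x)\ne0$ or $Q$ is psd.*

**Proof.** A certificate clearly implies local optimality. Conversely, a local minimizer is a KKT point, and the degenerate case was settled in Section 2.4.

For nondegenerate $\bar x$ we adjoin square roots of the constraints, as in [CKM10]. Let

$$Y=\{(x,t_1,t_2):g_1(x)=t_1^2,\ g_2(x)=t_2^2\},$$

with base point $(\bar x,\sqrt{g_1(\bar x)},\sqrt{g_2(\bar x)})$. The polynomials $g_i-t_i^2$ have independent gradients there, and their sum has a negative definite Hessian. By Theorem 2.1, $f-f(\bar x)=\sum_jh_j^2$ on $Y$ near the base point.

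Substitute $t_i=\sqrt{g_i}$ for each non-binding constraint, and separate even and odd powers of the other $t_i$. On $Y$ this gives $h_j=\sum_Sh_{jS}(x)\prod_{i\in S}t_i$, where $S$ runs over the sets of binding indices and each $h_{jS}$ is analytic. Averaging over the signs of these $t_i$ yields

$$f-f(\bar x)=\sum_S\Big(\sum_jh_{jS}^2\Big)\prod_{i\in S}g_i$$

at all feasible points near $\bar x$. These points include an open set, so by analyticity the identity holds in a full neighborhood of $\bar x$.

We turn to $\sigma_3$. If $\nabla f(\bar x)=0$ and $Q$ is psd, then $f-f(\bar x)$ is itself sos. Let $\nabla f(\bar x)\ne0$. A non-binding $g_i$ is a square, so the last term of (2) can then be merged with another. If both constraints are binding, differentiating (2) shows that, say, $\sigma_1(\bar x)>0$. Then $\sigma_1+\sigma_3g_2$ is a square, and again the last term can be merged.

Conversely, suppose that $\sigma_3=0$ and $\nabla f(\bar x)=0$. All terms of (2) vanish at $\bar x$, and $\sum_{i=1}^2\sigma_i(\bar x)\nabla g_i(\bar x)=0$. Slater's condition gives $\sigma_1(\bar x)=\sigma_2(\bar x)=0$. Hence $Q=\nabla^2\sigma_0(\bar x)+\sum_{i=1}^2g_i(\bar x)\nabla^2\sigma_i(\bar x)$ is psd. □

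**Remark 2.1** *Where the binding gradients are independent, the first assertion holds for an arbitrary quadratic $g_2$. The proof is the same, since $(g_1-t_1^2)+\varepsilon(g_2-t_2^2)$ has a definite Hessian for small $\varepsilon>0$.*

### 2.6 Global optimality conditions

The passage from local to polynomial certificates follows the local-global principle of Scheiderer [Sch03]; see also [Mar06]. We include a short proof that covers the variant $\sigma_3=0$. It uses two standard results about the feasible set $M$.

* *Putinar* [Put93]: a polynomial that is positive on $M$ equals $\sigma_0+\sigma_1g_1+\sigma_2g_2$ with sos polynomials $\sigma_i$.
* *Krivine-Stengle* [Ste74]: if $h,p$ are polynomials and $h$ vanishes on $M\cap\{p=0\}$, then $h^{2k}+\sigma_0+\sigma_1g_1+\sigma_2g_2+\sigma_3g_1g_2$ is a multiple of $p$ for some $k$ and some sos polynomials $\sigma_i$.

**Theorem 2.4** *Let $\bar x$ be feasible for (1).*

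*(a) $\bar x$ is a global minimizer if and only if it has a smooth certificate.*

*(b) Suppose that (1) has finitely many global minimizers. Then $\bar x$ is one of them if and only if it has a polynomial certificate. In that case one can take $\sigma_3=0$ if and only if $Q$ is psd or $\nabla f$ vanishes at no global minimizer.*

**Proof.** Either kind of certificate implies global optimality. Let $\bar x$ be a global minimizer, and put $F=f-z^*$.

(a) Every point of $\mathbb R^n$ has a neighborhood on which (2) holds with smooth sos coefficients. At a global minimizer this is Theorem 2.3. Where $F>0$, take $\sigma_0=F$. Where $g_i<0$, write $F=(F-\beta g_i)+\beta g_i$ with a large constant $\beta$. For $i=1$, one such $\beta$ serves for all $\|x\|>2$. So finitely many of these open sets cover $\mathbb R^n$. Combine the identities with a smooth partition of unity of the form $\sum\varphi_k^2=1$.

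(b) The condition for $\sigma_3=0$ is necessary by Theorem 2.3. Let $\mathcal M$ be the set of right-hand sides of (2) with sos polynomials $\sigma_i$, where we require $\sigma_3=0$ if that condition holds. We must show that $F\in\mathcal M$. Put

$$\mathcal N=\mathcal M+(F^2),\qquad \mathfrak s=\mathcal N\cap-\mathcal N .$$

The set $\mathfrak s$ is an ideal, since every polynomial is a difference of squares.

Let $J$ be the ideal of polynomials vanishing at all global minimizers. For $h\in J$, the Krivine-Stengle theorem gives

$$h^{2k}+\phi+\psi g_2\in(F^2),\qquad \phi=\sigma_0+\sigma_1g_1,\quad \psi=\sigma_2+\sigma_3g_1 .$$

Multiply this relation by $\psi$. Since $h^{2k}\psi$, $\phi\psi$ and $\psi^2g_2$ all lie in $\mathcal M$, we get $h^{2k}\psi\in\mathfrak s$. Multiplying it by $h^{2k}$ instead then gives $h^{4k}+h^{2k}\phi\in\mathfrak s$, and so $h^{4k}\in\mathfrak s$. Hence $J^m\subset\mathfrak s$ for some $m$.

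Each global minimizer has an analytic certificate of the required form, by Theorem 2.3. There are finitely many of these points. So we can choose polynomials that match the functions being squared to order $m$ at all of them simultaneously. This gives $F\in\mathcal M+J^m\subset\mathcal N$.

Thus $F-pF^2\in\mathcal M$ for some polynomial $p$. For a large constant $C>0$, Putinar's theorem gives $C+p\in\mathcal M$, and so $F+CF^2\in\mathcal M$. With $y=CF$ we have $y+y^2\in\mathcal M$. Take an integer $k>\max_My$, and define the univariate polynomial $b$ by

$$y=(y+y^2)(1-y/k)^{2k}+y^2b(y).$$

Then $b(0)=1$. Also $b>0$ on $(0,k]$, because $(1+y)(1-y/k)^{2k}\le(1+y)e^{-2y}<1$ there. By Putinar's theorem $b(CF)\in\mathcal M$. Hence $CF\in\mathcal M$. □

### 2.7 Summary: the hierarchy of optimality conditions

Let $\bar x$ be a KKT point at which both constraints are binding. The cones used in [BO15] are

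$$\Gamma=\{d:\nabla g_i(\bar x)^\top d\ge0,\ i=1,2\},\qquad \Gamma_{\rm red}=\{d\in\Gamma:\nabla f(\bar x)^\top d=0\}.$$

A form is (strictly) copositive on a cone if it is nonnegative (positive) at the nonzero points of the cone. Each condition on $H=H(u,v)$ below is understood to hold for some multiplier pair. For global optimality,

$$\begin{aligned}
H\text{ is copositive on }\Gamma\ &\Rightarrow\ \bar x\text{ has a polynomial certificate of degree at most }4\\
&\Rightarrow\ \bar x\text{ has a polynomial certificate}\\
&\Rightarrow\ \bar x\text{ has a smooth certificate}\\
&\Leftrightarrow\ \bar x\text{ is a global minimizer}.
\end{aligned}$$

The third implication is an equivalence when the solution set is finite. To see the first, put $d=x-\bar x$ and $\ell_i=\nabla g_i(\bar x)^\top d$. Then $H\ge0$ wherever $\ell_1\ell_2\ge0$, so by the S-lemma [PT07] $H-\kappa\ell_1\ell_2$ is psd for some $\kappa\ge0$. Now substitute $\ell_1=g_1+\|d\|^2$ and $\ell_2=g_2+\|A^\top d\|^2$.

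For local optimality, Theorem 2.3 and [BO15, Thm. 2.6] give

$$\begin{aligned}
H\text{ is strictly copositive on }\Gamma_{\rm red}\ &\Rightarrow\ \bar x\text{ has an analytic certificate}\\
&\Leftrightarrow\ \bar x\text{ is a local minimizer}\\
&\Rightarrow\ H\text{ is copositive on }\Gamma_{\rm red}.
\end{aligned}$$

## 3 Verifying the conditions

Let $z_k$ be the supremum of all $z$ such that $f-z$ equals a right-hand side of (2) with sos polynomials and all terms of degree at most $2k$. Computing $z_k$ is a semidefinite program, and $z_1$ is the Lagrangian dual bound. Requiring $\sigma_3=0$ gives Lasserre's bounds $z_k'$ [Las01]. Theorem 2.4 has the following immediate consequence.

**Corollary 3.1** *If (1) has finitely many global minimizers, then $z_k=z^*$ for all large $k$, and the supremum is attained. The same holds for $z_k'$ if, in addition, $Q$ is psd or $\nabla f$ vanishes at no global minimizer.*

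The proof gives no bound on $k$.

Strict local minimizers can also be certified by semidefinite programming. Add a constraint $\varepsilon^2-\|x-\bar x\|^2\ge0$ that makes $\bar x$ the unique global minimizer, and admit all products of the three constraints in $\mathcal M$. The proof of Theorem 2.4(b) then turns the analytic certificate into a polynomial identity.

At a degenerate point no hierarchy is needed. Conditions (i) and (ii) of Theorem 2.2 are linear matrix inequalities in the single variable $t$. For (iii), consider the interval $L$ of all $t'\in[0,1]$ for which $H_{t'}$ is psd on $T$. If (iii) holds at $t$, then either $L=\{t\}$, or $c^\perp=T$ and $t$ is interior to $L$. The kernel of $H_{t'}|_T$ is constant on the relative interior of $L$. So $z$ must span this kernel at the midpoint of $L$, and the equation $H_tz=0$ then determines $t$. The remaining requirements are checked by linear algebra.

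## 4 Examples

In Examples 4.1–4.3 the $g_i$ are strictly concave and Slater's condition holds. An affine change of variables and positive scaling bring them to the form (1).

**Example 4.1** (Case (iii) occurs.) For $n=2$ let

$$g_1=x_2-\|x\|^2,\qquad g_2=g_1-x_1x_2,\qquad f=g_1+g_2-x_2^2 .$$

The origin is a degenerate KKT point, with Lagrangians $(2t-1)x_1x_2-x_2^2$ for $0\le t\le1$. None of them is psd, and all vanish on $T=\{x_2=0\}$. Condition (iii) holds with $t=\frac12$ and $z=(1,0)$. So the origin is a local minimizer although second-order sufficiency fails for every multiplier pair. It is not global, since $(0,1)$ is feasible with value $-1$.

**Example 4.2** (A global minimizer missed by the earlier conditions.) For $n=3$ let

$$g_1=x_1-\|x\|^2,\qquad g_2=x_2-\|x\|^2-x_3^2,\qquad f=g_1+3g_2+h,$$

where $h=2x_1^2-(x_2-2x_1)(5x_1-x_2)$. On the feasible set, $0\le x_1\le1$ and

$$x_2-2x_1=g_2-2g_1-x_1^2-x_2^2\le g_2 .$$

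The product $(x_2-2x_1)(5x_1-x_2)$ is positive only for $2x_1<x_2<5x_1$, and is then at most $3g_2$. So $f\ge2x_1^2\ge2\|x\|^4$, and the origin is the unique minimizer.

The Lagrangian at the origin is $h$. It is negative at $(2,7,0)\in\Gamma$ and vanishes on $\Gamma_{\rm red}$, the $x_3$-axis. Hence neither the sufficient copositivity conditions of [BO15] nor the hypotheses of [Nie14] hold. Corollary 3.1 nevertheless gives $z_k'=z^*$ for large $k$.

**Example 4.3** (Finiteness cannot be dropped from Theorem 2.4(b).) For $n=3$ let

$$g_1=1-\|x\|^2,\qquad g_2=g_1+(2+x_1)x_3,\qquad f=g_1+x_3 .$$

Since $(2+x_1)f=(1+x_1)g_1+g_2$, the minimum is $0$. It is attained on the circle $\|x\|=1$, $x_3=0$, where both constraints are binding with independent gradients. Differentiating (2) there gives $\sigma_2=1/(2+x_1)$ on the circle. As $1/(2+\cos\vartheta)$ is not a trigonometric polynomial, there is no polynomial certificate.

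**Example 4.4** (Three ellipsoids.) This example follows the pattern of known counterexamples to second-order conditions with a single multiplier; see [Ani00]. Let $e_1,e_2,e_3\in\mathbb R^2$ be the unit vectors at angles $0,\pi/3,2\pi/3$. For $(y,w)\in\mathbb R^2\times\mathbb R$ put

$$g_i=w-w^2-\|y\|^2-4(e_i^\top y)^2,\qquad f=w-\tfrac72\|y\|^2 .$$

The point $(0,\frac12)$ is strictly feasible. For every $y$, some $i$ satisfies $4(e_i^\top y)^2\ge3\|y\|^2$. So $f\ge w^2+\frac12\|y\|^2$ on the feasible set, and the origin is the unique minimizer.

Suppose that a smooth certificate exists near the origin, with all products of the $g_i$ allowed. Let $\lambda_i\ge0$ be the value at the origin of the coefficient of $g_i$. The first-order terms give $\sum\lambda_i=1$. On the plane $w=0$ the products of two or more constraints vanish to fourth order. The second-order terms there show that

$$\sum_i\lambda_i\big(\|y\|^2+4(e_i^\top y)^2\big)-\tfrac72\|y\|^2$$

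is psd. But its trace is $-1$. So Theorems 2.3 and 2.4 do not extend to three ellipsoids.
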